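# Model-Wise Control Barrier Functions: The Exact Worst-Case Margin for Non-Parametric Adaptive Safety with Semiconvex Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method is developed for turning barrier functions designed for known models into a safety controller for an unknown one. The state is measured, and the dynamics are affine in a model that lies in a compact convex set, possibly of infinite dimension. Each model has a barrier function whose superlevel sets, up to a given margin, can be kept invariant. The barrier function is semiconvex in the model with respect to a given norm. The infimum of the margins that suffice for all such systems is shown to be exactly half the largest expected quadratic variation of a dyadic martingale in the model set. Set membership identification achieves any larger margin, without matching conditions or excitation. In the worst case no causal controller achieves a smaller one; this lower bound uses a bounded disturbance, which can be dropped when the model set is infinite-dimensional. For periodic functions of $d$ variables with $s\ge1$ bounded derivatives, and semiconvexity in the supremum norm, the margin is finite if and only if $s>d/2$. The same threshold is proved for a single stepping model over unknown terrain.

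## I. Introduction

A safety certificate is usually designed for one model, while the system is only known to lie in a class of models. When the uncertainty is unmatched or the input is bounded, the control barrier function (CBF) [1] typically depends on the model. One then has a family of safe sets, each of which could be kept invariant if the model were known. There may be no single set that is invariant for all models. The basic question of adaptive safety is how far inside these sets the system must start if the model is to be learned online. The question is most pressing when the unknown is a function, such as a terrain profile, because learning then never ends.

Adaptive CBFs were introduced in [2]. Lopez, Slotine, and How [3] reduced their conservatism with robust adaptive CBFs (RaCBFs) and set membership identification (SMID), and left non-parametric uncertainty and disturbances open. Both works require a barrier function for a modified system that contains the barrier's own parameter gradient. This is avoided in [4] by adjusting the gain through an auxiliary state, which must be kept in a bounded range. Other methods tighten the barrier condition with certified error bounds on finitely many parameters [5], [6]. An unknown function can be treated as a bounded disturbance [7], which requires a robust invariant set, or adapted in a kernel space when it is matched [8]. Consistent model chasing [9] reuses known-model designs but pays for the path length of its estimates. On a $p$-dimensional Euclidean ball this length can be forced to be of order $\sqrt p$ times the radius [10]. Regret lower bounds caused by acting before information arrives are given in [11].

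This work makes three contributions. All assume a measured state, dynamics affine in the model, a compact convex model set $\Theta$, and known-model barrier functions that are valid up to the margin and semiconvex in the model.

First, the worst-case margin over all such systems is determined exactly. It equals $\frac12Q_0(\Theta)$, where $Q_0$ is the maximal quadratic variation of martingales in $\Theta$. The lower bound applies to every causal controller, and needs no disturbance if $\Theta$ is infinite-dimensional.

Second, controllers that approach this margin are given. In general it suffices to apply, with fast enough sampling, the known-model input of the most endangered unfalsified model. For a Hilbert ball, under further smoothness and validity assumptions, the adaptation law of [3] also suffices, and its modified-system barrier function is constructed explicitly.

Third, the margin is evaluated for periodic functions of $d$ variables with $s$ bounded derivatives. If semiconvexity is measured in the $C^\ell$ norm, with integers $0\le\ell<s$, it is finite exactly when $s-\ell>d/2$. For $\ell=0$ this threshold already appears in one fixed system.

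Several tools are borrowed. Building a uniformly convex function from a martingale inequality is due to Pisier [12], and underlies the universality of mirror descent in online learning [13], [14]. The implicit parameter transformation in Theorem 3 is a barrier analogue of Praly's Lyapunov design [15]. For $s=1$ and $\ell=0$, the threshold agrees with the one known for realizable online regression with square loss [16].

## II. Problem Formulation & Preliminaries

The systems studied have the form
$$\dot x=F(x,u,w,\theta):=f(x)-\Delta(x)\theta+B(x)u+E(x)w. \tag{1}$$
The state $x\in\mathbb R^n$ is measured. The input $u$ lies in a compact set $\mathcal U$, and the unmeasured disturbance $w$ lies in a compact convex set $\mathcal W$. The true model $\theta^*$ is a constant element of a known compact convex subset $\Theta$ of a real Banach space $(X,|\cdot|_X)$. These sets are nonempty. Each $\Delta(x):X\to\mathbb R^n$ is bounded and linear. The map $F$ is continuous, and locally Lipschitz in $x$ uniformly on $\mathcal U\times\mathcal W\times\Theta$. The parametric case is $X=\mathbb R^p$. In the non-parametric case $X$ is a function space and $\Delta(x)$ may, for example, evaluate $\theta$ at some components of $x$.

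A *causal controller* is any rule that computes $u(t)\in\mathcal U$ from $x|_{[0,t]}$ and yields a forward-unique solution for every $\theta^*$ and every measurable $w$. The solution must exist for all time unless the state escapes to infinity. Safety statements refer to its interval of existence.

Curvature in the model is measured by a second, possibly degenerate, norm
$$\|\theta\|=\sup_{\phi\in\Phi}|\phi(\theta)|,$$
where $\Phi$ is a nonempty set of continuous linear functionals on $X$ and $\|\cdot\|$ is finite on $\Theta$. This covers all norms on $\mathbb R^p$, the $C^\ell$ norms, and the norms of reproducing kernel Hilbert spaces (RKHSs) of continuous functions. Write $r_+=\max(r,0)$.

**Definition 1.** A *dyadic martingale in $\Theta$* is a finite sequence $\theta_k=\theta_{k-1}+\omega_k\eta_k$ with values in $\Theta$. Here $\theta_0$ is deterministic, the $\omega_k$ are independent fair signs, and $\eta_k$ is a function of $\omega_1,\dots,\omega_{k-1}$. For $\rho\ge0$, let
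$$Q_\rho(\Theta)=\sup\ \mathbb E\sum_k\big(\|\eta_k\|-\rho\big)_+^2\ \in[0,\infty],$$
where the supremum is over all dyadic martingales in $\Theta$.

In any Hilbert seminorm $|\cdot|_H$ the increments are orthogonal, so
$$\mathbb E\sum_{k\le K}|\eta_k|_H^2=\mathbb E|\theta_K|_H^2-|\theta_0|_H^2. \tag{2}$$

## III. Adaptive Safety

### A. Background

For $X=\mathbb R^p$ and no disturbance, a RaCBF [3] is a function $h_r(x,\hat\theta)$ satisfying
$$\sup_{u\in\mathcal U}\frac{\partial h_r}{\partial x}\big[f-\Delta\Lambda+Bu\big]\ge-\alpha\Big(h_r-\tfrac12\tilde\vartheta^\top\Gamma^{-1}\tilde\vartheta\Big),\qquad \Lambda=\hat\theta-\Gamma\Big(\frac{\partial h_r}{\partial\hat\theta}\Big)^{\!\top}. \tag{3}$$
Here $\alpha$ is an extended class $\mathcal K_\infty$ function, $\Gamma$ is the adaptation gain, and $\tilde\vartheta$ bounds the estimation error. The margin $\frac12\tilde\vartheta^\top\Gamma^{-1}\tilde\vartheta$ seems to vanish as $\Gamma$ grows. However, $\Gamma$ also enters $\Lambda$, so a parameter-dependent $h_r$ must be verified again for every gain. Condition (3) therefore does not reveal which margins are achievable.

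### B. Model-Wise CBFs

Let $h:\mathbb R^n\times\Theta\to\mathbb R$ be continuous. Assume there is a continuous row vector $\nabla h(x,\theta)$ with the following property. Along every solution of (1), whatever its model and inputs, each function $t\mapsto h(x(t),\theta)$ is locally absolutely continuous with derivative $\nabla h(x,\theta)\dot x$. The gradient in $x$ qualifies whenever it is jointly continuous. Define
$$\mathcal Lh(x,u,\theta)=\min_{w\in\mathcal W}\nabla h(x,\theta)F(x,u,w,\theta),$$
$$\mathcal C_\theta=\{x:h(x,\theta)\ge0\},\qquad \mathcal S=\bigcup_{\theta\in\Theta}\mathcal C_\theta .$$
Any state constraint respected by every $\mathcal C_\theta$ is respected by $\mathcal S$.

**Definition 2.** The function $h$ is a *model-wise control barrier function* (mCBF) of level $c>0$ if, whenever $0\le h(x,\theta)\le c$, there is $u\in\mathcal U$ with
$$\mathcal Lh(x,u,\theta)\ge0. \tag{4}$$
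It has *slack* $\rho\ge0$ if this $u$ can be chosen so that also $\mathcal Lh(x,u,\theta')\ge0$ for all $\theta'\in\Theta$ with $\|\theta'-\theta\|<\rho$.

Every mCBF has slack $0$. Condition (4) involves one model at a time and no modified dynamics. It holds if $h(\cdot,\theta)-c$ satisfies the usual robust CBF inequality on $\mathcal C_\theta$ for the known model $\theta$. Different models may demand conflicting inputs.

**Definition 3.** The function $h$ is *semiconvex* if, for all $x\in\mathcal S$ and $\theta\pm\eta\in\Theta$,
$$h(x,\theta+\eta)+h(x,\theta-\eta)-2h(x,\theta)\ge-\|\eta\|^2. \tag{5}$$

A bounded second derivative in $\theta$ gives (5) after the norm is rescaled.

*Example 1.* For $\dot y=x_2+\theta(y)$, $\dot x_2=u$ and a constraint $h_0(y)\ge0$, backstepping [17] leads to $h=h_0(y)-\frac12|x_2+\theta(y)-k_0(y)|^2$, where $k_0$ is a safe velocity field. The left side of (5) is $-|\eta(y)|^2$, so $h$ is semiconvex in the supremum norm. Further backstepping steps bring in derivatives of $\theta$.

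### C. mCBFs with Set Membership Identification

The idea is to tighten the safe sets until the remaining margin is a convex function of the model. Data keep the set of unfalsified models convex. After a small strictly convex perturbation, the most endangered unfalsified models are then close to one another, so one input serves them all.

**Definition 4.** Let $h$ be an mCBF of level $c$ and slack $\rho$. A *tightening* is a function $U:\Theta\to[0,\infty)$ with $\sup U<c$ such that $\bar h=h-U$ satisfies
$$\bar h(x,\theta+\eta)+\bar h(x,\theta-\eta)\ge2\bar h(x,\theta) \tag{6}$$
whenever $x\in\mathcal S$, $\theta\pm\eta\in\Theta$, and $\|\eta\|\ge\rho/2$.

**Theorem 1.** *Let $h$ be an mCBF for (1) with a tightening $U$, and suppose $\inf_{\theta\in\Theta}[h(x_0,\theta)-U(\theta)]>0$. Then the sampled controller of Section V, started at $x_0$, ensures*
$$h(x(t),\theta^*)\ge U(\theta^*)\ge0$$
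*for every $\theta^*\in\Theta$, every disturbance, and every $t$ in the interval of existence. Its sampling times do not accumulate unless the state escapes to infinity.*

If $h$ is convex in $\theta$, then $U=0$ is a tightening, whatever the size or dimension of $\Theta$. In general a tightening comes from Pisier's construction [12].

**Lemma 1.** *Let $h$ be a semiconvex mCBF of level $c$ and slack $\rho$. Put $M=\frac12Q_0(\Theta)$ if $\rho=0$, and $M=2Q_{\rho/4}(\Theta)$ if $\rho>0$. If $M<c$, then $h$ has a tightening with $\sup U\le M$.*

*Proof.* Let
$$U(\theta)=\tfrac12\sup\ \mathbb E\sum_k\|\eta_k\|^2\,\mathbf 1\{\|\eta_k\|\ge\rho/2\},$$
where the supremum is over dyadic martingales in $\Theta$ that start at $\theta$. Since $r\le2(r-\rho/4)$ for $r\ge\rho/2$, we have $0\le U\le M$. A first step to $\theta\pm\eta$ can be followed by arbitrary martingales from these two points, padded with zero increments. Hence
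$$2U(\theta)\ge\|\eta\|^2+U(\theta+\eta)+U(\theta-\eta)$$
whenever $\|\eta\|\ge\rho/2$. Together with (5) this gives (6). ∎

### D. The Exact Margin

**Definition 5.** Fix $\Theta$, the norm $\|\cdot\|$, and $\rho\ge0$. A number $c>0$ is a *sufficient margin* if the following holds. For every system (1), every semiconvex mCBF of level $c$ and slack $\rho$, and every $x_0$ with $\min_\Theta h(x_0,\cdot)\ge c$, some causal controller keeps $x(t)\in\mathcal S$ for all $\theta^*\in\Theta$ and all disturbances. The infimum of the sufficient margins is $m_\rho(\Theta)$, with $m_\rho(\Theta)=\infty$ if there is none.

**Theorem 2.** *For every compact convex $\Theta$ and every norm as in Section II,*
$$m_0(\Theta)=\tfrac12Q_0(\Theta),\qquad\text{and}\qquad \tfrac12Q_\rho(\Theta)\le m_\rho(\Theta)\le2Q_{\rho/4}(\Theta)\quad\text{for }\rho>0 .$$
*The lower bounds hold already for smooth systems and barrier functions, with a scalar input and a scalar disturbance. If $\Theta$ is infinite-dimensional, they hold without any disturbance.*

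The two bounds are proved in the stronger sense in each case. The upper bound keeps the state in the safe set $\mathcal C_{\theta^*}$ of the true model, while the lower bound drives it out of every $\mathcal C_\theta$ at once. The lower bound allows any gain, memory, or identification scheme, so neither faster adaptation nor better estimation reduces the worst-case margin. Also, $m_0$ is quadratic in the size of $\Theta$ and does not depend on the state dimension or the time horizon.

*Remark 1.* The margin is a worst case over systems, and a particular system may need less. For finite-dimensional $\Theta$ and disturbance-free systems, $\frac12Q_0$ is in general only claimed to be an upper bound.

### E. Construction of Adaptive Barrier Functions

For Hilbert norms, safety can also be enforced by a locally Lipschitz controller that stores only an estimate.

**Assumption 1.** The norm $\|\cdot\|$ is that of a Hilbert space $\mathcal H$ continuously embedded in $X$, and $\Theta$ lies in the centered ball of radius $R$ in $\mathcal H$. The map $\Delta$ is locally Lipschitz into the bounded operators $\mathcal H\to\mathbb R^n$. The function $h$ is $C^1$ on $\mathbb R^n\times\mathcal H$, its derivative is Lipschitz on bounded sets, $\nabla h$ is its gradient in $x$, and (5) holds for all $x$.

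For a scalar gain $\Gamma\in(0,1)$, define the Moreau envelope
$$h_r(x,\hat\theta)=\min_{\theta\in\Theta}\Big[h(x,\theta)+\frac1{2\Gamma}\|\theta-\hat\theta\|^2\Big],\qquad\hat\theta\in\mathcal H. \tag{7}$$

**Theorem 3.** *Under Assumption 1, the minimizer $\Lambda(x,\hat\theta)$ in (7) is unique and locally Lipschitz, and*
$$\frac{\partial h_r}{\partial x}=\nabla h(x,\Lambda),\qquad\Lambda=\hat\theta-\Gamma\,\nabla_{\hat\theta}h_r. \tag{8}$$
*Let $\dot{\hat\theta}=\Gamma\Delta(x)^*\nabla h(x,\Lambda)^\top$ with $\hat\theta(0)=0$. Let $u(x,\hat\theta)\in\mathcal U$ be locally Lipschitz and satisfy, for some constant $\alpha\ge0$,*
$$\mathcal Lh(x,u,\Lambda)\ge-\alpha\Big(h_r-\frac{(\|\hat\theta\|+R)^2}{2\Gamma}\Big)_+. \tag{9}$$
*If $\min_\Theta h(x_0,\cdot)\ge R^2/(2\Gamma)$, then $x(t)\in\mathcal C_{\theta^*}$ on the interval of existence.*

By (8), the modified parameter $\Lambda$ in (3) is the minimizer in (7). The modified-system inequality thus becomes a known-model inequality. In particular, if a locally Lipschitz feedback $k(x,\theta)$ satisfies (4) for all $(x,\theta)$, then $u=k(x,\Lambda)$ satisfies (9). As $\Gamma\to1$ the margin tends to $R^2/2$, which is optimal for a ball by Proposition 1 below.

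## IV. Margins of Model Classes

### A. Parametric & Kernel Classes

**Proposition 1.**

*(a) If $\Theta$ is the ball of radius $R$ in a nontrivial Hilbert space with norm $\|\cdot\|$, then $m_0=R^2/2$.*

*(b) If $\Theta$ is the RKHS ball of radius $R$ for a continuous kernel $\mathsf k$ on a compact metric space and $\|\cdot\|$ is the supremum norm, then $m_0\le\frac12R^2\max_y\mathsf k(y,y)$.*

*(c) If $\Theta=[-R,R]^p$ with the $\ell_\infty$ norm, then $m_0=pR^2/2$.*

*(d) If $\Theta$ is the probability simplex in $\mathbb R^p$ with the $\ell_1$ norm, then $\frac12\lfloor\log_2p\rfloor\le m_0\le\ln p$.*

*Proof.* By Theorem 2 it suffices to bound $Q_0$. The upper bounds in (a)–(c) follow from (2), applied to the given Hilbert norm, the RKHS norm, and the Euclidean norm, respectively. Equality is attained in (a) by one step from the center to antipodal points, and in (c) by sending the coordinates to $\pm R$ one at a time.

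In (d), Pinsker's inequality shows that a step $\pm\eta$ lowers the expected Shannon entropy by at least $\frac12\|\eta\|^2$. Hence $Q_0\le2\ln p$. Repeatedly halving the support of a uniform distribution gives $\lfloor\log_2p\rfloor$ steps of norm one. ∎

### B. Smoothness Classes

Fix integers $d\ge1$ and $0\le\ell<s$, and let $R>0$. Let $\Theta^s_R$ be the set of real $\mathbb Z^d$-periodic functions on $\mathbb R^d$ whose weak partial derivatives of orders $0,\dots,s$ are bounded by $R$. It is a compact convex subset of the periodic $C^\ell$ functions. Take
$$\|\theta\|=\max_{|\beta|\le\ell}\ \sup_y|\partial^\beta\theta(y)|,\qquad\sigma=s-\ell .$$

**Theorem 4.** *The margin $m_0(\Theta^s_R)$ is finite if and only if $\sigma>d/2$. For every $\rho>0$, the margin $m_\rho(\Theta^s_R)$ is finite. If $\sigma<d/2$ and $\rho/R>0$ is sufficiently small, then*
$$C_1R^2(R/\rho)^{d/\sigma-2}\le m_\rho(\Theta^s_R)\le C_2R^2(R/\rho)^{d/\sigma-2},$$
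*where $C_1,C_2>0$ depend only on $d,s,\ell$. These statements also hold when Definition 5 is restricted to disturbance-free systems.*

Consider a Lipschitz class with the supremum norm, so that $s=1$ and $\ell=0$. Without slack, a finite margin exists only for functions of one variable. Slack restores finiteness, but for $d\ge3$ the margin grows like $\rho^{2-d}$ as the slack vanishes.

## V. Data-Driven Safety Filter

The controller of Theorem 1 is now specified. Choose $\varepsilon>0$ with
$$4\varepsilon\le\min\Big\{c-\sup U,\ \inf_\Theta\,[h(x_0,\cdot)-U]\Big\}.$$
Let $\chi:\Theta\to[0,1]$ be continuous and strictly convex. One may take $\chi=\sum_{i\ge1}2^{-i}\psi_i^2$, where the $\psi_i\in X^*$ are bounded by one on $\Theta$ and separate its points. Such a sequence exists because $\Theta$ is compact. Set
$$G(x,\theta)=h(x,\theta)-U(\theta)+\varepsilon\chi(\theta).$$

For each integer $N\ge1$, let $K_N=\{|x|\le N\}\times\mathcal U\times\Theta$. Let $\bar F_N>0$ bound $|F|$ on $K_N$ for all $w\in\mathcal W$, and put $\nu_N=\frac12\varepsilon e^{-N}$. By compactness, the following constants can be chosen in order.

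- **(C1)** $r_N\in(0,1]$ is such that, within $K_N$, moving $x$ by at most $r_N$ and $\theta$ by at most $r_N$ in $|\cdot|_X$ changes each of $\mathcal Lh$ and $2\bar F_N\nabla h$ by at most $\nu_N$.
- **(C2)** $\gamma_N\in(0,\varepsilon/2]$ is such that $\varepsilon\big[\chi(\theta)+\chi(\theta')-2\chi(\frac{\theta+\theta'}2)\big]\ge2\gamma_N$ whenever $|\theta-\theta'|_X\ge r_N$.
- **(C3)** $\delta_N\in(0,1]$ is such that $\delta_N\bar F_N\le r_N$ and $\delta_N\bar F_N\max_{K_N}|\nabla h|\le\gamma_N$.

Start with $t_0=0$ and $\Theta_0=\Theta$. At time $t_k$, put $x_k=x(t_k)$, $N=1+\lceil\max(t_k,|x_k|)\rceil$, and $t_{k+1}=t_k+\delta_N$.

**1) Select the most endangered model.** Find $\Lambda_k\in\Theta_k$ with
$$G(x_k,\Lambda_k)\le\mu_k+\gamma_N,\qquad\mu_k:=\inf_{\Theta_k}G(x_k,\cdot).$$

**2) Compute the input.** If $G(x_k,\Lambda_k)\ge4\varepsilon$, take any $u_k\in\mathcal U$, such as the value of a tracking controller. Otherwise take an input $u_k$ given by Definition 2 at $(x_k,\Lambda_k)$. Hold $u_k$ on $[t_k,t_{k+1})$.

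**3) Update the model set.** Let $\Theta_{k+1}$ consist of those $\theta\in\Theta_k$ for which some measurable $w_\theta(\cdot)$ with values in $\mathcal W$ satisfies
$$x_{k+1}-x_k=\int_{t_k}^{t_{k+1}}F(x(t),u_k,w_\theta(t),\theta)\,dt. \tag{10}$$

Step 3) is an integral form of SMID and needs no state derivative. Step 1) is a convex program when $\rho=0$ and $U$ is continuous. Explicit choices are $U=\frac12(R^2-\|\theta\|^2)$ for a Hilbert ball and the Shannon entropy for the simplex.

At time $t_k$ the state lies in $\{x:h(x,\theta)\ge U(\theta)\text{ for all }\theta\in\Theta_k\}$, and this set grows as models are falsified. Convergence of $\Theta_k$ to $\theta^*$ is neither needed nor claimed. The sampling period may tend to zero as $t\to\infty$.

## VI. Illustrative Example

Consider an idealized leg stepping on unknown terrain. The foothold $y\in\mathbb R^d$ is moved by an operator through $w\in[-1,1]^d$. The ground height $\theta(y)$, with $\theta\in\Theta_R^s$, is felt only during contact. Before contact, the input $u\in[-R,R]$ presets the leg length. The resulting mismatch $q$ is absorbed by a damper, whose remaining wear budget $z$ must stay nonnegative.

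Let $b_1\ge0$ be smooth and $3$-periodic, with support in $(0,1)+3\mathbb Z$ and unit integral over a period. Put $b_2(\tau)=b_1(\tau-1)$ and $b_3(\tau)=b_1(\tau-2)$. These functions mark the damping, presetting, and contact phases. The dynamics are
$$\dot\tau=1,\qquad\dot y=b_1w,\qquad\dot q=-b_1q-b_2u+b_3\theta(y),\qquad\dot z=-b_1q^2, \tag{11}$$
with $\tau$, $y$, and $q$ initially zero and $z(0)=z_0$.

If the terrain is known, $u=\theta(y)$ causes no wear, so every $z_0\ge0$ is safe. If the height is instead treated as an arbitrary disturbance in $[-R,R]$, it can force $|q|\ge R$ after every contact. Each period then costs a fixed amount of wear, so no nonempty subset of $\{z\ge0\}$ is robustly controlled invariant. Safety over an infinite horizon requires learning.

**Theorem 5.** *Let $s,d\ge1$ be integers and $R>0$, and let $Q_0$ be taken in the supremum norm.*

*(a) If $s>d/2$, then $Q_0(\Theta_R^s)$ is finite. For every $z_0>\frac12Q_0(\Theta^s_R)$, a causal controller for (11) keeps $z(t)\ge0$ for all $t\ge0$, all terrains in $\Theta^s_R$, and all $w$.*

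*(b) If $s\le d/2$, then for every $z_0$ and every causal controller there are a $C^\infty$ terrain in $\Theta_R^s$ and a signal $w$ for which $z$ becomes negative.*

On planar terrain, bounds on height and slope therefore leave every finite budget insufficient, however small the positive bounds are. An additional bound on second derivatives makes a finite budget sufficient forever.

## VII. Conclusion

For compact convex model sets and semiconvex model-wise barrier functions, the worst-case margin of adaptive safety is half a martingale quadratic variation. Protecting the most endangered unfalsified model approaches this margin, and in the worst case no causal controller does better. For smoothness classes the formula yields a sharp threshold at half the dimension. The results assume exact state measurements and no lower bound on the sampling period. Measurement noise, fixed sampling rates, and the growth of $m_\rho$ at the critical smoothness $\sigma=d/2$ are not settled here.

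## Appendix

### Proof of Theorem 1

Each $\Theta_k$ contains $\theta^*$. It is convex because (10) is affine in $(\theta,w_\theta)$ and $\mathcal W$ is convex. We prove by induction that
$$\mu_k\ge b(t_k),\qquad b(t):=2\varepsilon+\varepsilon e^{-t}. \tag{12}$$
This holds for $k=0$ since $\mu_0\ge4\varepsilon$. Assume it for $k$, and drop the subscript $N$. Since $\chi\le1$,
$$h(x_k,\theta)\ge U(\theta)+\varepsilon\quad\text{for all }\theta\in\Theta_k. \tag{13}$$
In particular $x_k\in\mathcal S$. If $G(x_k,\Lambda_k)<4\varepsilon$, then $0\le h(x_k,\Lambda_k)\le\sup U+4\varepsilon\le c$, so Step 2) is well defined.

By (C3), for $t\in[t_k,t_{k+1}]$ and every $\theta\in\Theta$,
$$|x(t)|\le N,\qquad|x(t)-x_k|\le r,\qquad|h(x(t),\theta)-h(x_k,\theta)|\le\gamma. \tag{14}$$
If $G(x_k,\Lambda_k)\ge4\varepsilon$, then $\mu_{k+1}\ge\mu_k-\gamma\ge4\varepsilon-2\gamma\ge3\varepsilon$, and (12) holds at $k+1$. Otherwise, fix $\theta\in\Theta_{k+1}$ and distinguish two cases.

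*Case 1: $\|\theta-\Lambda_k\|<\rho$ or $|\theta-\Lambda_k|_X\le r$.* Definition 2 gives $\mathcal Lh(x_k,u_k,\theta)\ge0$ in the first situation, and $\mathcal Lh(x_k,u_k,\Lambda_k)\ge0$ in the second. In both, (C1) yields $\mathcal Lh(x(t),u_k,\theta)\ge-\nu$ on the sampling interval.

Let $F_\theta(t)$ be the integrand in (10). The function $\dot x-F_\theta$ has zero integral over the interval and is bounded by $2\bar F$. Hence
$$\begin{aligned}h(x_{k+1},\theta)-h(x_k,\theta)&=\int\nabla h(x(t),\theta)F_\theta\,dt+\int\big[\nabla h(x(t),\theta)-\nabla h(x_k,\theta)\big](\dot x-F_\theta)\,dt\\&\ge-2\nu\delta .\end{aligned}$$
Since $t_{k+1}\le N$, we have $2\nu\delta=\varepsilon e^{-N}\delta\le b(t_k)-b(t_{k+1})$. Thus $G(x_{k+1},\theta)\ge b(t_{k+1})$.

*Case 2: $\|\theta-\Lambda_k\|\ge\rho$ and $|\theta-\Lambda_k|_X>r$.* The midpoint of $\theta$ and $\Lambda_k$ lies in $\Theta_k$. By (6) and (C2),
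$$G(x_k,\theta)+G(x_k,\Lambda_k)\ge2\mu_k+2\gamma .$$
So $G(x_k,\theta)\ge\mu_k+\gamma$, and (14) gives $G(x_{k+1},\theta)\ge\mu_k\ge b(t_{k+1})$.

This proves (12). By (13) and (14), $h(x(t),\theta^*)\ge U(\theta^*)+\varepsilon/2$ on every sampling interval.

Finally, suppose the times $t_k$ are bounded. Then each value of $N$ is used only finitely often, because it advances time by $\delta_N>0$. Hence $|x_k|\to\infty$. ∎

### Proof of Theorem 2

The upper bounds follow from Lemma 1 and Theorem 1. For the lower bounds, fix $\rho\ge0$ and $0<c<\frac12Q_\rho(\Theta)$. We show that $c$ is not a sufficient margin.

*The tree.* View a dyadic martingale as a binary tree, and number its internal nodes $j=1,\dots,J$ so that ancestors precede descendants. Node $j$ is visited with probability $\pi_j$, carries a value $\theta_j$, and has children with values $\theta_j\pm\eta_j$.

For $\rho'>\rho$, let $g$ be smooth and even with $0\le g''\le1$, with $g=0$ on $[-\rho,\rho]$, and with $g''=1$ outside $[-\rho',\rho']$. Then $g(r)\ge\frac12(|r|-\rho')_+^2$. By the definitions of $Q_\rho$ and of the norm, the martingale, the number $\rho'$, and functionals $\phi_j\in\Phi$ can be chosen so that
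$$\sum_j\pi_j\,g(\phi_j(\eta_j))>c. \tag{15}$$

*The system.* Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define functions of a clock state $\tau$ by
$$\alpha_j=S(\tau-3j+3),\quad\beta_j=S(\tau-3j+2),\quad\lambda_j=S(\tau-3j+1),\quad\kappa=S(\tau-3J).$$
At most one of them has a nonzero derivative at any $\tau$. The state is $x=(\tau,z,v_1,\dots,v_J,\xi_1,\dots,\xi_J)$. Put
$$a_j=(1-\xi_j^2)v_j+\xi_j^2\phi_j(\theta_j)+\xi_j\phi_j(\eta_j).$$
Thus $a_j=v_j$ if $\xi_j=0$, and $a_j=\phi_j(\theta_j\pm\eta_j)$ if $\xi_j=\pm1$. The dynamics are
$$\dot\tau=1,\qquad\dot v_j=\alpha_j'u,\qquad\dot\xi_j=\beta_j'w,\qquad\dot z=-\kappa'\sum_jg'(a_j-v_j)\,\phi_j(\theta), \tag{16}$$
with $|w|\le1$ and $|u|\le\bar u:=\max_j\max_\Theta|\phi_j|$. This is a smooth system of the form (1). At stage $j$ the controller commits to a guess $v_j$, and only afterwards is $\xi_j$ revealed.

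*The barrier function.* Let
$$T_j(x,\theta)=g(a_j-v_j)+g'(a_j-v_j)\big(\phi_j(\theta)-a_j\big).$$
By convexity, $T_j\le g(\phi_j(\theta)-v_j)$. Define
$$h=z-\sum_j\Big[(1-\lambda_j)\,g\big(\alpha_j\phi_j(\theta)-v_j\big)+\lambda_jT_j\Big]+\kappa\sum_jg'(a_j-v_j)\,\phi_j(\theta).$$
Let $x_0$ have $z=c$ and all other components zero. Then $h(x_0,\cdot)\equiv c$.

The $j$-th bracket is affine in $\theta$ unless $3j-3<\tau<3j$, which holds for at most one $j$. Since $g''\le1$ and $|\phi_j(\eta)|\le\|\eta\|$, condition (5) holds for all $x$.

We check Definition 2 at every state. Below, $\dot h$ is the derivative of $h(\cdot,\theta)$ under model $\theta$.

- If $\alpha_j'\neq0$, then $\dot h=\alpha_j'\,g'(\alpha_j\phi_j(\theta)-v_j)\,(u-\phi_j(\theta))$. If $\alpha_j\phi_j(\theta)\ge v_j$, take $u=\bar u$. For every $\theta'$ with $\|\theta'-\theta\|\le\rho$, the argument of $g'$ is then at least $-\rho$, so all three factors are nonnegative. Otherwise take $u=-\bar u$ and argue symmetrically.
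- If $\beta_j'\ne0$, then $\lambda_j=\kappa=0$. So $h$ does not depend on $\xi_j$, and $\dot h=0$.
- If $\lambda_j'\ne0$, then $\alpha_j=1$ and $\dot h=\lambda_j'\,[g(\phi_j(\theta)-v_j)-T_j]\ge0$.
- If $\kappa'\ne0$, then $\dot z$ cancels the derivative of the last term of $h$, so $\dot h=0$.

At all other states $\dot h=0$. Hence $h$ is a semiconvex mCBF of every level, with slack $\rho$.

*No controller is safe.* Fix a causal controller, draw a random path through the tree, and let $\theta^*$ be the value at its leaf. Let $\bar\xi_j$ be the sign taken at node $j$ if the path visits $j$, and $0$ otherwise. Apply $w=\bar\xi_j$ on $(3j-2,3j-1)$ and $w=0$ at other times. Then $\xi_j=\bar\xi_j$ from time $3j-1$ on.

At $\tau=3J+1$ the function $h$ does not depend on $\theta$. Also, $h(x(t),\theta^*)$ is constant on $[3J,3J+1]$. Hence, for every $\theta\in\Theta$,
$$h(x(3J+1),\theta)=c-\sum_jT_j(x(3J),\theta^*). \tag{17}$$

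If $j$ is not visited, then $a_j=v_j$ and $T_j=0$. Now condition on the event that $j$ is visited. The visited nodes with index below $j$ are exactly its ancestors, so this event determines $\bar\xi_1,\dots,\bar\xi_{j-1}$. The model does not affect (16) before time $3J$. The event therefore determines the trajectory on $[0,3j-2]$, and with it the final value of $v_j$.

Given also the sign $\bar\xi_j$, the martingale property shows that $\phi_j(\theta^*)$ has conditional mean $a_j$. With $e_j=\phi_j(\theta_j)-v_j$, it follows that
$$\mathbb E[T_j\mid j\text{ visited}]=\tfrac12g\big(e_j+\phi_j(\eta_j)\big)+\tfrac12g\big(e_j-\phi_j(\eta_j)\big)\ge g(\phi_j(\eta_j)),$$
because $g$ is even and convex. By (15), the right side of (17) has negative mean. So for some path, $x(3J+1)\notin\mathcal S$.

*Removing the disturbance.* Suppose $\Theta$ is infinite-dimensional. Let $\vartheta_i$ be the leaf values, and choose equally many affinely independent points $\zeta_i\in\Theta$. The points $(1-t)\vartheta_i+t\zeta_i$ are affinely independent for all but finitely many $t\in[0,1]$. Indeed, in coordinates on the span of all $\vartheta_i$ and $\zeta_i$, the Gram determinant of their differences is a polynomial in $t$ that is nonzero at $t=1$.

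Use these points as leaves, for a small such $t$, and recompute the internal values as averages. Inequality (15) persists by continuity. By affine independence and the Hahn–Banach theorem, there are continuous affine functionals $\psi_j$ on $X$ whose value at each leaf is the label $\bar\xi_j$ of the path to that leaf.

Replace $\dot\xi_j=\beta_j'w$ by $\dot\xi_j=\beta_j'\psi_j(\theta)$. The system still has the form (1). The verification of Definition 2 is unchanged, since $h$ does not depend on $\xi_j$ while $\xi_j$ moves. For each leaf, the closed loop is the one just analyzed. ∎

### Proof of Theorem 3

By (5) and continuity, $h(x,\cdot)+\frac12\|\cdot\|^2$ is convex on $\Theta$. The objective in (7) is therefore strongly convex with modulus $\Gamma^{-1}-1$, and has a unique minimizer on the closed convex set $\Theta\subset\mathcal H$. Let $\Lambda$ and $\Lambda'$ be the minimizers at $(x,\hat\theta)$ and $(x',\hat\theta')$. Adding their variational inequalities gives
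$$(\Gamma^{-1}-1)\|\Lambda-\Lambda'\|\le\|\nabla_\theta h(x,\Lambda')-\nabla_\theta h(x',\Lambda')\|+\Gamma^{-1}\|\hat\theta-\hat\theta'\| .$$
So $\Lambda$ is locally Lipschitz. The increment of $h_r$ between the two points lies between the increments of the objective with $\theta$ frozen at $\Lambda'$ and at $\Lambda$. Hence $h_r$ is $C^1$, with $\partial h_r/\partial x=\nabla h(x,\Lambda)$ and $\nabla_{\hat\theta}h_r=(\hat\theta-\Lambda)/\Gamma$. This proves (8).

The closed loop is a locally Lipschitz differential equation on $\mathbb R^n\times\mathcal H$. As in [2], [3], consider
$$H=h_r(x,\hat\theta)-\frac1{2\Gamma}\|\hat\theta-\theta^*\|^2 .$$
Taking $\theta=\theta^*$ in (7) shows that $H\le h(x,\theta^*)$. The initial condition gives $H(0)\ge0$. Almost everywhere,
$$\dot H=\nabla h(x,\Lambda)\dot x+\Gamma^{-1}\langle\theta^*-\Lambda,\dot{\hat\theta}\rangle=\nabla h(x,\Lambda)F(x,u,w,\Lambda)\ge-\alpha H_+,$$
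where the inequality uses (9) and $\|\hat\theta-\theta^*\|\le\|\hat\theta\|+R$. Thus $H$ stays nonnegative, and so does $h(x,\theta^*)$. ∎

### An Interpolating Martingale

The next lemma supplies the negative parts of Theorems 4 and 5, including the critical case.

**Lemma 2.** *Let $\sigma=s-\ell\le d/2$ and $M>0$. There are a dyadic martingale of $C^\infty$ functions in $\Theta_R^s$, with $\theta_0=0$, and deterministic points $y_k\in[0,1]^d$ such that*
$$\mathbb E\sum_k|\partial_1^\ell\eta_k(y_k)|^2\ge M,\qquad\eta_{k'}(y_k)=0\ \text{ for }k'>k. \tag{18}$$

*Proof.* By scaling, take $R=1$. Let $|D^sv|$ be the Euclidean norm of the vector of partial derivatives of order $s$.

We first claim that the ratio $|\partial_1^\ell v(0)|^2/\int|D^sv|^2$ is unbounded over nonzero $v\in C_c^\infty((-\frac12,\frac12)^d)$. Otherwise, multiplying by a cutoff would show that $v\mapsto\partial_1^\ell v(0)$ is bounded on $H^s(\mathbb R^d)$. That requires $\int\xi_1^{2\ell}(1+|\xi|^2)^{-s}d\xi<\infty$, which fails for $\sigma\le d/2$. After normalization there is thus such a $v$ with
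$$|D^sv|\le\tfrac12,\qquad|\partial_1^\ell v(0)|^2\ge32Mb,\qquad b:=\int|D^sv|^2>0 .$$

The martingale is built in rounds $i=1,2,\dots$. At the start of round $i$, the current function $\theta$ is one of finitely many smooth functions, and finitely many points have been used. Divide $[0,1]^d$ into $L^d$ equal cubes. Choose $L$, the same for all histories, so large that:

- $|D^s\theta|$ oscillates by at most $\frac14$ on each cube;
- the cubes containing a used point have total volume at most $\frac14$;
- the derivatives of $L^{-s}v(L\,\cdot)$ of orders below $s$ are bounded by $2^{-i}$.

Call a cube *free* if, at the start of the round, it contains no used point and $|D^s\theta|\le\frac12$ on it. Take one step for each cube, with $y_k$ its center. Let $\eta_k$ be the periodic extension of $L^{-s}v(L(\cdot-y_k))$ if the cube is free, and zero otherwise.

The increments of one round have disjoint supports, so $|D^s\theta|\le1$ at all times. Lower derivatives are bounded by $\sum_i2^{-i}\le1$. The martingale therefore stays in $\Theta_1^s$. The second property in (18) holds by construction. For a free cube, $2\sigma\le d$ gives
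$$|\partial_1^\ell\eta_k(y_k)|^2=L^{-2\sigma}|\partial_1^\ell v(0)|^2\ge32M\,bL^{-d}=32M\int_{[0,1]^d}|D^s\eta_k|^2. \tag{19}$$

Let $\mathcal E_i$ be the expectation of $\int_{[0,1]^d}|D^s\theta|^2$ after round $i$. By (2) and (19), it suffices to reach $\mathcal E_i\ge\frac1{32}$. If a cube contains no used point and is not free, then $|D^s\theta|>\frac14$ throughout it. The expected volume of such cubes in round $i$ is at most $16\mathcal E_{i-1}$. By (2),
$$\mathcal E_i-\mathcal E_{i-1}=b\;\mathbb E[\text{volume of the free cubes}]\ge b\big(\tfrac34-16\mathcal E_{i-1}\big).$$
While $\mathcal E_{i-1}<\frac1{32}$, each round adds at least $b/4$. Finitely many rounds therefore suffice. ∎

### Proof of Theorem 4

Since $\Theta_R^s$ is infinite-dimensional, Theorem 2 reduces all claims, with or without disturbances, to bounds on $Q_\rho$. Constants $C$ depend only on $d,s,\ell$.

*Upper bounds.* The set $\Theta^s_R$ is convex and symmetric, so it contains every martingale increment $\eta$. Let $\psi$ be smooth, with values in $[0,1]$, supported in the unit ball, and equal to one near the origin. For $L\ge1$, let $P_L$ multiply the Fourier coefficient $\hat\eta(n)$ by $\psi(n/L)$. This is convolution with a rescaled Schwartz kernel that has unit integral and vanishing higher moments. Taylor's theorem gives
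$$\|\eta-P_L\eta\|\le CRL^{-\sigma}.$$

Let $|\eta|_H^2=\sum_{n\in\mathbb Z^d}(1+|n|)^{2s}|\hat\eta(n)|^2$, which is at most $CR^2$ on $\Theta^s_R$. By the Cauchy–Schwarz inequality,
$$\|P_L\eta\|^2\le CA(L)\,|\eta|_H^2,\qquad A(L):=\sum_{|n|\le L}(1+|n|)^{-2\sigma}.$$
If $CRL^{-\sigma}\le\rho$, then $(\|\eta\|-\rho)_+\le\|P_L\eta\|$, and (2) yields
$$Q_\rho\le CA(L)R^2<\infty .$$
If $\sigma>d/2$, then $A$ is bounded. Letting $L\to\infty$ gives $\|\eta\|^2\le C|\eta|_H^2$, and hence $Q_0\le CR^2$. If $\sigma<d/2$, then $A(L)\le CL^{d-2\sigma}$. Taking $L$ of order $(R/\rho)^{1/\sigma}$ gives the stated upper rate.

*Lower bounds.* If $\sigma\le d/2$, Lemma 2 gives $Q_0=\infty$.

For the rate, fix $v\in C_c^\infty((-\frac12,\frac12)^d)$ whose derivatives of orders $0,\dots,s$ are bounded by one, with $a:=|\partial_1^\ell v(0)|>0$. For small $\rho/R$, let $L\ge1$ be the largest integer with $aRL^{-\sigma}\ge2\rho$. Starting from zero, add the bumps $\pm RL^{-s}v(L(\cdot-y_k))$ one at a time, at the centers $y_k$ of the $L^d$ cubes of side $1/L$. This martingale stays in $\Theta_R^s$, and each increment has norm at least $2\rho$. Hence
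$$Q_\rho\ge L^d\rho^2\ge C^{-1}R^2(R/\rho)^{d/\sigma-2}. \qquad∎$$

### Proof of Theorem 5

(a) Let $\lambda(\tau)=\int_0^\tau(b_2-b_3)$. This function is periodic, takes values in $[0,1]$, and satisfies $\lambda b_1=0$. Define
$$h(x,\theta)=z-\tfrac12\big(q+\lambda(\tau)\theta(y)\big)^2 .$$
Since $y$ moves only when $\lambda=0$, the function $\lambda\theta(y)$ has derivative $\lambda'\theta(y)$ along every solution. We may therefore take $\nabla h$ to consist of the partial derivatives in $\tau,q,z$, with zero $y$-components. This vector is continuous in $(x,\theta)$, even for $s=1$. A direct computation gives
$$\mathcal Lh=b_2\,\big(q+\lambda\theta(y)\big)\big(u-\theta(y)\big),$$
which vanishes for $u=\theta(y)$. The left side of (5) equals $-\lambda^2\eta(y)^2$. So $h$ is an mCBF of every level, semiconvex in the supremum norm.

Moreover, $h(x_0,\cdot)\equiv z_0$ and $h\le z$, and solutions of (11) cannot escape in finite time. The claim follows from the bound on $Q_0$ in the proof of Theorem 4, Lemma 1, and Theorem 1.

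(b) Take the martingale of Lemma 2 with $\ell=0$, and let $\theta^*$ be its final value. In the damping phase of period $k$, apply $w=y_k-y_{k-1}$, where $y_0=0$. This moves the foothold to $y_k$. By (18),
$$\theta^*(y_k)=\theta_{k-1}(y_k)+\omega_k\eta_k(y_k).$$
The trajectory before the $k$-th contact thus depends only on $\omega_1,\dots,\omega_{k-1}$. It follows that $q(3k)=\bar q_k+\omega_k\eta_k(y_k)$, where $\bar q_k$ is determined by those earlier signs. Hence
$$\mathbb E\,q(3k)^2\ge\mathbb E\,\eta_k(y_k)^2 .$$

In the following damping phase, $q$ is multiplied by $e^{-1}$ while $z-\frac12q^2$ stays constant. So $z$ falls by $\frac12(1-e^{-2})q(3k)^2\ge0.4\,q(3k)^2$. The budget never increases, so after the damping phase that follows the last step,
$$\mathbb E\,z\le z_0-0.4M .$$
Choose $M>2.5|z_0|$. Then $z<0$ for some choice of the signs. ∎

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, 2017.

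[2] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," arXiv:1910.00555, 2019.

[3] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive & data-driven approach to safety," arXiv:2003.10028, 2020.

[4] B. T. Lopez and J.-J. Slotine, "Unmatched control barrier functions: Certainty equivalence adaptive safety," arXiv:2207.13873, 2022.

[5] R. Gutierrez and J. B. Hoagg, "Adaptive control barrier functions with vanishing conservativeness under persistency of excitation," arXiv:2411.12899, 2024.

[6] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[7] J. F. Fisac et al., "A general safety framework for learning-based control in uncertain robotic systems," arXiv:1705.01292, 2017.

[8] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Machine Learning Research*, 2022.

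[9] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

[10] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," arXiv:1811.00999, 2018.

[11] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[12] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Mathematics*, 1975.

[13] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," *NeurIPS*, 2011.

[14] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," *COLT*, 2018.

[15] L. Praly, "Adaptive regulation: Lyapunov design with a growth condition," *Int. J. Adaptive Control and Signal Processing*, 1992.

[16] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172, 2026.

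[17] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," *IEEE Conf. Decision and Control*, 2022.
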